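\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand\reals{{\mathbb R}}
\newcommand\cC{{\mathcal C}}
\newcommand\cE{{\mathcal E}}
\newcommand\cJ{{\mathcal J}}
\newcommand\cR{{\mathcal R}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\renewcommand\epsilon{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}

\begin{document}
\title[Spherical two-distance sets]
{A linear gap below the maximum size of spherical two-distance sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spherical two-distance set is a set of unit vectors in $\reals^n$ that
determines only two nonzero distances. In most dimensions its size is known
to be at most $n(n+1)/2$, the number of edge midpoints of a regular simplex.
We use flat bilinear maps with values in an indefinite space to improve this
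bound by a term linear in $n$ for all sets that are not subsets of the set of
midpoints. The new bound is $n(n+1)/2-n/42+1$. It holds for all $n\ge43$
outside an explicit set that has $O(x^{1/2+\epsilon})$ elements up to $x$, and
the order of the improvement is best possible.
\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is the structure of spherical two-distance sets whose
size is close to the maximum. A finite set $\cC\subset S^{n-1}$ is a
two-distance set if the inner products of its distinct points take two values
$a>b$. The largest size of such a set is denoted by $g(n)$.

Let us recall what is known. The points $e_i+e_j$, $1\le i<j\le n+1$, lie on a
sphere in a hyperplane of $\reals^{n+1}$. After centering and scaling they form
the Johnson set $\cJ_n\subset S^{n-1}$, and so $g(n)\ge n(n+1)/2$. Delsarte,
Goethals, and Seidel \cite{dgs} proved that $g(n)\le n(n+3)/2$. Musin
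\cite{mus} showed that
\begin{equation}\label{eq:musin}
 |\cC|\le n(n+1)/2\quad\text{if }a+b\ge0,
\end{equation}
and that $g(n)=n(n+1)/2$ for $7\le n\le39$, $n\ne22,23$. Barg and Yu \cite{by}
used semidefinite programming to prove this equality for $7\le n\le93$,
$n\ne22,46,78$. After a further extension by Yu \cite{yu}, Glazyrin and Yu
\cite{gy} established it for all $n\ge7$ such that $n+3$ is not an odd square.
The remaining dimensions are those of the putative tight spherical
$4$-designs, many of which are ruled out in \cite{bmv,nv,xu}.

Two recent papers deal with structure. Bu et al.\ \cite{bu} proved that for
$n\ge10$ the Johnson set is the only largest set in $\reals^n$ with distance
ratio $1:\sqrt2$. Djaljapayan, Liao, and Yu \cite{dly} proved that a set with
the inner products of a tight $4$-design extends to such a design if it lacks
at most about $n/2$ points.

We show that in almost all dimensions every set of nearly maximum size is part
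of $\cJ_n$, whatever its inner products. For an odd integer $q$ put
$\Delta=n+3-q^2$. Call the pair $(n,q)$ \emph{admissible} if $\Delta\ge0$ and
\begin{equation}\label{eq:adm}
 (n-2)\Delta+4\quad\text{or}\quad(n+2)\Delta\quad\text{is a perfect square.}
\end{equation}
Let $\cE$ be the set of $n$ such that $(n,q)$ is admissible for some odd
$q\ge5$. Let $g^\ast(n)$ be the largest size of a two-distance set in $S^{n-1}$
that is not isometric to a subset of $\cJ_n$.

\begin{theorem}\label{thm:main}
Let $n\ge43$ and let $\cC\subset S^{n-1}$ be a two-distance set with inner
products $a>b$. If
\begin{equation}\label{eq:size}
 |\cC|>\frac{n(n+1)}2-\frac n{42}+1,
\end{equation}
then either $\cC$ is isometric to a subset of $\cJ_n$, or $q=(2-a-b)/(a-b)$ is
an odd integer, $q\ge5$, and $(n,q)$ is admissible. For $n\ge43$,
$n\notin\cE$, we have
\begin{equation}\label{eq:gap}
 \frac{n(n+1)}2-n+1\le g^\ast(n)\le\frac{n(n+1)}2-\frac n{42}+1 .
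\end{equation}
Moreover, $|\cE\cap[1,x]|=O(x^{1/2+\epsilon})$ for every $\epsilon>0$.
\end{theorem}

In these dimensions \eqref{eq:gap} implies the equality $g(n)=n(n+1)/2$ of
\cite{by,gy} and determines the order of the gap $g(n)-g^\ast(n)$. The case
$a+b\le0$ of the theorem follows from known bounds on equiangular lines. The
new part is the case $a+b>0$, for which \cite{by,gy} rely on \eqref{eq:musin}.
Our proof uses no computer calculations. It does not give new values of $g(n)$:
the set $\cE$ contains the dimensions $q^2-3$, $q\ge5$, and for $n\in\cE$ the
theorem only restricts the ratio of the distances.

The lower bound in \eqref{eq:gap} comes from the binary vectors of length $n$
and weight $0$ or $2$. They lie on a sphere and form a two-distance set of size
$\binom n2+1$. The zero vector is at the shorter distance from all the others,
while a point of $\cJ_n$ has only $2(n-1)$ nearest neighbors.

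\section{Indefinite Gram matrices and flat bilinear maps}\label{sec:flat}
A symmetric bilinear map $(v,w)\mapsto v\circ w$ into a space with a symmetric
bilinear form $[\cdot,\cdot]$ is called \emph{flat} if $[v\circ w,v'\circ w']$
is symmetric in all four arguments. Such maps originate in the theory of
submanifolds; see Moore \cite{moo}. It was observed in \cite{dly} that the
fourth moments of a nearly maximum set of equiangular lines define a flat map
into a Euclidean space of small dimension, and this map was analyzed by
splitting it along its zero divisors. We take both ideas from \cite{dly}. In
our problem the lines lie in a Lorentzian space (cf.\ \cite{ns}) and the target
of the map is indefinite. The estimates of \cite{dly} depend on positivity, and
we replace them with Lemmas \ref{lem:sign} and \ref{lem:piece}.

Throughout this section, $V$ is a real space with a form $\ip\cdot\cdot$ of
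signature $(d-1,1)$, and $X$ is a set of $N$ vectors spanning $V$ such that
\[
 \ip xx=q>1,\qquad\ip xy=\pm1\quad(x,y\in X,\ x\ne y).
\]
Put $\gamma=q^2-1$ and $\Delta=d+2-q^2$. We identify symmetric bilinear forms
on $V$ with self-adjoint operators and write $(M,M')=\tr MM'$. The form
$\ip\cdot\cdot$ itself is denoted by $I$. By $vw$ we mean the symmetrization of
$\ip v\cdot\ip w\cdot$, so that $(M,vw)=M(v,w)$. Define
\[
 \cR(M)=\sum_{x\in X}M(x,x)\,x^2-\gamma M-\frac\gamma2(\tr M)I,
 \qquad E=\operatorname{im}\cR,\qquad v\circ w=\cR(vw).
\]
Since $\cR$ is self-adjoint for the nondegenerate form $(\cdot,\cdot)$, the rule
$[M,\cR(M')]=(M,M')$, $M\in E$, defines a nondegenerate symmetric form on $E$.
In particular, $[M,v\circ w]=M(v,w)$. The map $\circ$ is flat, because
$R(v,w,v',w'):=[v\circ w,v'\circ w']$ equals
\begin{equation}\label{eq:R}
 \sum_{x\in X}\ip xv\ip xw\ip x{v'}\ip x{w'}
 -\frac\gamma2\big(\ip vw\ip{v'}{w'}+\ip v{v'}\ip w{w'}+\ip v{w'}\ip w{v'}\big).
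\end{equation}

Let $F=\sum_{x\in X}x^2$ and $L=F-\frac12\gamma qI$. By the definition of $\cR$,
\begin{equation}\label{eq:L}
 x\circ x=L\quad\text{for all }x\in X.
\end{equation}
Thus for $M\in E$ the number $M(x,x)=[M,L]$ does not depend on $x\in X$. We
denote it by $\ell(M)$ and put $z(M)=q\ell(M)-\tr M$.

The forms $x^2$ are linearly independent, as $(x^2,y^2)=1+\gamma\delta_{xy}$.
By \eqref{eq:L} their differences lie in $\ker\cR$. On the other hand, if
$\ip uu<0$, then \eqref{eq:R} gives $[u\circ v,u\circ v]>0$ for all nonzero
$v\in u^\perp$. Hence
\begin{equation}\label{eq:dim}
 d-1\le\dim E\le\binom{d+1}2-N+1,\quad\text{and so}\quad N\le\binom d2+2.
\end{equation}
For the rest of the section we assume that
\begin{equation}\label{eq:ass}
 \Delta>0,\qquad N>(q^2-1)(q^2-2)/2 .
\end{equation}

\begin{lemma}\label{lem:sign}
{\rm(a)} We have $I\in E$, and for $M,M'\in E$
\begin{gather}
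 \cR(M)=\ell(M)L-\gamma M+\frac\gamma2z(M)I,\qquad
 [I,M]=\frac{2z(M)}{\gamma\Delta},\label{eq:RM}\\
 \gamma[M,M']=\ell(M)\ell(M')+\frac{z(M)z(M')}\Delta-(M,M').\label{eq:form}
\end{gather}

{\rm(b)} The signature of $E$ is $(d,\nu)$, where $\nu\le\binom d2-N+1$.

{\rm(c)} There is a nonempty open set $\Omega\subset V$ such that for
$u\in\Omega$ and $M\in E$ the conditions $M(u,\cdot)=0$, $\ell(M)=0$, and
$[M,M]=0$ imply that $M=0$.
\end{lemma}
\begin{proof}
(a) The first formula in \eqref{eq:RM} is the definition of $\cR$ with $F$
expressed through $L$. In the same way $\cR(I)=qL-\frac12\gamma\Delta I$, so
$I\in E$. Pairing this identity with $M$ gives the second formula. Pairing the
first formula with $M'$ then gives \eqref{eq:form}.

(b) The form $F$ is positive definite, so $F$ and $I$ can be diagonalized
simultaneously. This yields a vector $u_0$ with $\ip{u_0}{u_0}<0$ and
$F(u_0,u_0^\perp)=0$. Then $L$ is orthogonal to $u_0\circ u_0^\perp$, and
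\[
 [L,L]=R(x,x,x,x)=N-(q^2-1)(q^2-2)/2>0 .
\]
Therefore $\reals L+u_0\circ u_0^\perp$ is positive definite of dimension $d$.

Let $M\in E$ be nonzero and orthogonal to this subspace, i.e., $\ell(M)=0$ and
$M(u_0,u_0^\perp)=0$. The forms with the last property make up a space which
contains $I$ and $F$ and on which $(\cdot,\cdot)$ is positive definite. We have
$(M,F)=0$, $(I,F)=Nq$, and $(F,F)=N(N+\gamma)$. The Cauchy--Schwarz inequality
for $M$ and $I-\frac q{N+\gamma}F$ gives
\[
 \frac{(\tr M)^2}{(M,M)}\le d-\frac{Nq^2}{N+\gamma}
 =\Delta-2+\frac{\gamma q^2}{N+\gamma}<\Delta,
\]
where the last step is \eqref{eq:ass}. By \eqref{eq:form}, $[M,M]<0$. So the
positive index of $E$ is $d$, and the bound on $\nu$ follows from \eqref{eq:dim}.

(c) For $u$ near $u_0$ the space $\reals L+u\circ u_0^\perp$ is still positive
definite of dimension $d$. Its orthogonal complement is negative definite and
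contains $M$.
\end{proof}

We will use the following standard fact (cf.\ \cite{moo}). If linear maps $T_c$
depend linearly on $c$, and $T_{c_0}$ has the largest rank among them, then
\begin{equation}\label{eq:reg}
 T_c(\ker T_{c_0})\subset\operatorname{im}T_{c_0}\quad\text{for all }c.
\end{equation}
Indeed, otherwise $T_{c_0}+tT_c$ would have larger rank for small $t\ne0$.

For subspaces $A,B\subset V$, let $A\circ B$ be the span of the products
$v\circ w$, $v\in A$, $w\in B$. As in \cite{dly}, let $p(A,B)$ be the rank of the
pairing $[\cdot,\cdot]$ between $A\circ V$ and $B\circ V$. We say that $(A,B)$
has \emph{no zero divisors} if $v\circ w\ne0$ for all nonzero $v\in A$, $w\in B$.

\begin{lemma}\label{lem:piece}
Suppose that $(A,B)$ has no zero divisors, $\alpha=\dim A\ge1$, and
$\beta=\dim B\ge1$. Let $p=p(A,B)$ and $\epsilon=2p-\alpha-\beta$. Then either
$\alpha=\beta=p=1$, or $\alpha+\beta\le8\epsilon$.
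\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the quotients of $A\circ V$ and $B\circ V$ by the two kernels
of the pairing. They are dual spaces of dimension $p$. For $c\in V$,
multiplication by $c$ induces maps $S_c:A\to P$ and $T_c:B\to Q$, and
\[
 [S_cv,T_{c'}w]=R(v,w,c,c')=(v\circ w)(c,c').
\]
Fix $u\in\Omega$ for which both $S_u$ and $T_u$ have the largest possible rank.

\emph{Step 1: the kernels.} Let $v\in A$ and $w\in\ker T_u$ be nonzero, and put
$M=v\circ w$. Then $M(u,\cdot)=0$. By \eqref{eq:reg}, $T_vw=T_uw'$ for some
$w'\in B$, and so
\[
 [M,M]=[S_wv,T_vw]=[S_wv,T_uw']=M(u,w')=0 .
\]
Since $M\ne0$, Lemma \ref{lem:sign}(c) gives $\ell(v\circ w)\ne0$. A real
bilinear form with no zeros on pairs of nonzero vectors exists only on a pair of
lines. Hence either $T_u$ is injective or $\alpha=\dim\ker T_u=1$. The symmetric
statement holds for $S_u$.

\emph{Step 2: one of the spaces is a line.} Let $A=\reals v$. If $\beta=1$, then
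$\epsilon=2p-2$ and the claim is clear. If $\beta\ge4$, then $p\ge\beta-1$ by
Step 1, so $\epsilon\ge\beta-3$ and $\alpha+\beta\le5\epsilon$. Let
$\beta\in\{2,3\}$. The forms in $v\circ B$ have a common kernel of codimension
$p$, so they make up a $\beta$-dimensional space of forms on a $p$-dimensional
quotient of $V$. If $p<\beta$, then $(\beta,p)=(3,2)$, and $E$ contains all
symmetric forms on this quotient. As they are constant on $X$, the images of the
vectors of $X$ agree up to sign, although they span the quotient. Hence
$p\ge\beta$ and $\epsilon\ge1$, which suffices.

From now on we may assume that $\alpha\ge\beta\ge2$. Then $S_u$ and $T_u$ are
injective. Put $\delta=p-\alpha\ge0$, so that
$\epsilon=2\delta+\alpha-\beta\ge2\delta$. By \eqref{eq:L},
\begin{equation}\label{eq:zd}
 [S_{x-y}A,T_{x+y}B]=0\qquad(x,y\in X).
\end{equation}

\emph{Step 3: $\epsilon\ge1$.} Suppose that $\epsilon=0$. Then $S_u,T_u$ are
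bijective and $H(v,w)=R(v,w,u,u)$ is a perfect pairing of $A$ and $B$. With
$\lambda_c=S_u^{-1}S_c$ we have
\[
 R(v,w,c,c')=R(\lambda_cv,w,u,c')=H(\lambda_{c'}\lambda_cv,w).
\]
Hence the operators $\lambda_c$ commute, and $\lambda_{x-y}\lambda_{x+y}=0$. They
have no common invariant subspace $0\ne A'\ne A$, since $v\in A'$ and
$H(A',w)=0$ imply that $v\circ w=0$. So each $\lambda_c$ is zero or invertible,
and $\lambda_x=\pm\lambda_y$ for all $x,y\in X$. Then all the $\lambda_c$ are
multiples of $\lambda_u$, the identity. This forces $\alpha=1$, a contradiction.

\emph{Step 4: a gap in the ranks.} For nonzero $w\in B$ let
$A(w)=\{v\in A:(v\circ w)(u,\cdot)=0\}$. We claim that
\begin{equation}\label{eq:Aw}
 \dim A(w)\le\delta+1 .
\end{equation}
Otherwise there is a nonzero $v\in A(w)$ such that $\ell(v\circ w)=0$ and
$S_wv=S_uv'$ for some $v'\in A$, as these are at most $\delta+1$ linear
conditions on $v$. For $M=v\circ w$ we get $[M,M]=[S_uv',T_vw]=M(u,v')=0$. Then
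$M=0$ by Lemma \ref{lem:sign}(c), which is impossible.

The identity $[S_uv,T_cw]=[S_cv,T_uw]$ shows that $\rk T_c\le\rk S_c+\delta$ for
all $c$. Suppose that $T_cw=0$ for some $w\ne0$. If $S_uv=S_cv'$, then
$R(v,w,u,c')=[S_{c'}v',T_cw]=0$ for all $c'$, so $v\in A(w)$. Such vectors $v$
form a space of dimension at least $\rk S_c-\delta$, and \eqref{eq:Aw} gives
$\rk S_c\le2\delta+1$. Thus for every $c\in V$,
\begin{equation}\label{eq:dich}
 T_c\text{ is injective}\quad\text{or}\quad\rk T_c\le3\delta+1 .
\end{equation}

\emph{Step 5.} Suppose first that $\beta>\max(6\delta+2,\epsilon)$. By
\eqref{eq:dich}, the vectors $c$ for which $T_c$ is not injective form a subspace
$V_0$. For $x,y\in X$, one of $x\pm y$ lies in $V_0$. Indeed, otherwise
\eqref{eq:zd} would give $\beta-\delta\le\rk S_{x-y}\le p-\beta$, i.e.,
$\beta\le\epsilon$. Since $X$ spans $V$, we obtain $V=V_0\oplus\reals u$.

Choose $c\in V_0$ with $\rk T_c$ largest, and a nonzero $w\in\ker T_c$. By
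\eqref{eq:reg}, all the vectors $T_{c'}w$, $c'\in V$, lie in $T_cB+\reals T_uw$,
a space of dimension at most $3\delta+2$. Hence $\dim A(w)\ge\alpha-3\delta-2$.
Now \eqref{eq:Aw} gives $\alpha\le4\delta+3$, so $\alpha+\beta\le8\delta+6$.

If $\beta\le\max(6\delta+2,\epsilon)$, we use the equality
$\alpha+\beta=2\beta+\epsilon-2\delta$. In both cases
\[
 \alpha+\beta\le\max(8\delta+6,\;10\delta+4+\epsilon,\;3\epsilon)\le8\epsilon,
\]
because $\epsilon\ge\max(1,2\delta)$ and $\delta$ is an integer.
\end{proof}

\begin{proposition}\label{prop:forms}
There is a list of at least $d-8\nu$ forms of rank one in $E$ that are pairwise
orthogonal with respect to $[\cdot,\cdot]$. (An isotropic form may occur in the
list more than once.)
\end{proposition}
\begin{proof}
We use the splitting from \cite[Lemma 2.1]{dly}. Call $(A,B)$ nondegenerate if no
nonzero vector of either space has zero product with all of the other. The pair
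$(V,V)$ is nondegenerate because $[I,v\circ w]=\ip vw$. Suppose that a
nondegenerate pair has zero divisors $v\in A$, $w\in B$. Put
\[
 B_0=\{w'\in B:v\circ w'=0\},\qquad A_0=\{v'\in A:v'\circ B_0=0\}.
\]
These are nonzero proper subspaces. Write $A=A_0\oplus A_1$ and $B=B_0\oplus B_1$.
By the definitions of $A_0$ and $B_0$, the pairs $(A_0,B_1)$ and $(A_1,B_0)$ are
nondegenerate. By flatness $A_0\circ V\perp B_0\circ V$, so the pairing has a
block triangular form, and
\[
 p(A,B)\ge p(A_0,B_1)+p(A_1,B_0),\qquad A_0\circ B_1\perp A_1\circ B_0 .
\]
Starting from $(V,V)$ and repeating this step, we arrive at pairs $(A_i,B_i)$
without zero divisors. The spaces $A_i\circ B_i$ are pairwise orthogonal,
$\sum\alpha_i=\sum\beta_i=d$, and $\sum p_i\le\dim E=d+\nu$. Thus
$\sum\epsilon_i\le2\nu$. By Lemma \ref{lem:piece}, the pairs other than those with
$\alpha_i=\beta_i=p_i=1$ contribute at most $16\nu$ to
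$\sum(\alpha_i+\beta_i)=2d$. This leaves at least $d-8\nu$ pairs $(\reals v,\reals w)$ with $p_i=1$, and for such a
pair $p_i$ is the rank of the form $v\circ w$.
\end{proof}

\section{The bounds}
For two-distance sets, Proposition \ref{prop:forms} leads to the following
arithmetic condition.

\begin{theorem}\label{thm:lor}
Let $X\subset V$ be as in Section \ref{sec:flat}, and suppose that \eqref{eq:ass}
holds, $q$ is an integer, and $N>\binom d2-\frac{d-1}{42}+1$. Then
$(d+1)\Delta$ or $(d-3)\Delta+4$ is a perfect square.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sign}(b), $d>42\nu+1$. A form of rank one in $E$ is constant on
$X$, so it is a multiple of $f^2$, where $\ip fx=\pm1$ for all $x\in X$. Since
$X$ contains a basis of $V$ with an integral Gram matrix, the numbers $s=\ip ff$
and $z=q-s$ are rational. For two such vectors, \eqref{eq:form} reads
\begin{equation}\label{eq:ff}
 \gamma[f^2,f'^2]=1+zz'/\Delta-\ip f{f'}^2 .
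\end{equation}
If $[f^2,f^2]=0$, then $(\Delta-1)z^2-2q\Delta z+\gamma\Delta=0$, and therefore
\[
 \big((\Delta-1)z-q\Delta\big)^2=\Delta(\Delta+\gamma)=(d+1)\Delta .
\]
In this case we are done, so assume that no form of rank one in $E$ is isotropic.
At most $\nu$ of the forms in Proposition \ref{prop:forms} have negative norm.
We thus obtain pairwise orthogonal forms $f_1^2,\dots,f_h^2$ of positive norm,
where $h\ge d-9\nu$. Put $\rho_i=(1+z_i^2/\Delta)^{1/2}$. By \eqref{eq:ff},
\begin{equation}\label{eq:gram}
 |s_i|<\rho_i,\qquad\ip{f_i}{f_j}^2=1+z_iz_j/\Delta\quad(i\ne j).
\end{equation}
In particular, $z_i\ne0$.

\emph{Step 1: a matrix of small rank.} Let $E_0\subset E$ be the orthogonal
complement of the $f_i^2$, and let $\pi$ be the orthogonal projection on $E_0$.
Then $l:=\dim E_0=d+\nu-h\le10\nu$. The map $\pi(v\circ w)$ is flat, since each
term removed from $R$ is a multiple of
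$\ip{f_i}v\ip{f_i}w\ip{f_i}{v'}\ip{f_i}{w'}$. Hence for any $v$ the form
$\pi(v\circ v)$ takes the value $[\pi(v\circ w),\pi(v\circ w')]$ at $(w,w')$ and
has rank at most $l$. By \eqref{eq:RM} and \eqref{eq:L},
\[
 \tfrac12\gamma z_1\,\pi(I)=\pi(f_1\circ f_1)-\pi(x\circ x),
\]
so $\rk\pi(I)\le2l$. Further, by \eqref{eq:RM} and \eqref{eq:ff},
\begin{equation}\label{eq:c}
 I=\sum_{i=1}^hc_if_i^2+\pi(I),\qquad
 c_i=\frac{2z_i}{\Delta(\rho_i^2-s_i^2)} .
\end{equation}
Let $\Gamma$ be the $h\times h$ matrix with entries
$\delta_{ij}/c_i-\ip{f_i}{f_j}$. If $v\in\ker\pi(I)$, then $v=\sum t_if_i$ with
$t_i=c_i\ip{f_i}v$, and $(t_i)\in\ker\Gamma$. Consequently,
\[
 r:=\rk\Gamma\le h-(d-2l)=\nu+l\le11\nu,\qquad h\ge d-9\nu>3r+1 .
\]

\emph{Step 2: the signs.} In the Euclidean plane let $\xi_i=(1,z_i/\sqrt\Delta)$
and $\sigma=(q,-\sqrt\Delta)$. Then $s_i=\xi_i\cdot\sigma$, $\rho_i=|\xi_i|$, and
$|\sigma|^2=d+2$. Pass to orthonormal coordinates in which $\sigma=(1,-D)$,
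$D=\sqrt{d+1}$. The inequality $|\xi_i\cdot\sigma|<|\xi_i|$ means that in these
coordinates
\[
 \xi_i=\lambda_i(1,y_i),\qquad\lambda_i\ne0,\qquad0<y_i<2D/d\le D .
\]
The $\lambda_i$ have the same sign because $\xi_i\cdot\xi_j\ge0$ by
\eqref{eq:gram}. This sign specifies the side of the line $\reals\sigma$ on which
the $\xi_i$ lie. Reflecting the coordinate system in that line if necessary, we
may assume that $\lambda_i>0$. The vectors $\hat f_i=f_i/\sqrt{\lambda_i}$ then
satisfy $\ip{\hat f_i}{\hat f_i}=1-Dy_i$ and
$|\ip{\hat f_i}{\hat f_j}|=\sqrt{1+y_iy_j}$.

Suppose that, after sign changes, three of them have positive pairwise inner
products. Any nontrivial combination $\sum t_i\hat f_i$ of these three with
$\sum t_i=0$ has norm
\[
 -D\sum_iy_it_i^2+\sum_{i\ne j}t_it_j\big(\sqrt{1+y_iy_j}-1\big)
 \le\sum_i(y_i-D)y_it_i^2<0,
\]
where we used $0\le\sqrt{1+y_iy_j}-1\le y_iy_j/2$. This gives a negative definite
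plane in $V$, which is impossible. Choose the signs of the $f_i$ so that
$\ip{f_1}{f_i}<0$ for $i>1$. Applying what we just proved to $-f_1,f_i,f_j$, we get
\begin{equation}\label{eq:Gamma}
 \Gamma_{ij}=\sqrt{1+z_iz_j/\Delta}
 =\sqrt{\lambda_i\lambda_jy_j}\,(y_i+1/y_j)^{1/2}\qquad(i\ne j).
\end{equation}

\emph{Step 3: the equation.} Let $\theta$ be a noninteger and let
$\eta_1,\dots,\eta_m>0$ be distinct. A nontrivial combination of the functions
$(y+\eta_j)^\theta$ has at most $m-1$ positive zeros. This follows by induction
from Rolle's theorem: dividing by $(y+\eta_1)^\theta$ and differentiating gives,
up to a nonvanishing factor, a combination of $m-1$ such functions with exponent
$\theta-1$.

Distinct values of $z_i$ correspond to distinct values of $y_i$. If there were
$2r+2$ of them, then by \eqref{eq:Gamma} the matrix $\Gamma$ would have a
nonsingular submatrix of order $r+1$ that avoids the diagonal. So the $z_i$ take
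at most $2r+1$ values. If $z_i=z_j$, $i\ne j$, then $e_i-e_j$ is an eigenvector of
$\Gamma$ with eigenvalue $1/c_i-s_i-\rho_i$. These vectors span a space of
dimension at least $h-2r-1>r$, so one of the eigenvalues is zero. For this $i$,
\eqref{eq:c} gives $\rho_i-s_i=2z_i/\Delta$.

In terms of the rational number $\zeta=z_i/\Delta$ we have
$\rho_i=q-(\Delta-2)\zeta$ and $\rho_i^2=1+\Delta\zeta^2$. Hence
$(\Delta-1)(\Delta-4)\zeta^2-2q(\Delta-2)\zeta+\gamma=0$, and
\begin{align*}
 \big((\Delta-1)(\Delta-4)\zeta-q(\Delta-2)\big)^2
 &=q^2(\Delta-2)^2-\gamma(\Delta-1)(\Delta-4)\\
 &=(d-3)\Delta+4 .\qedhere
\end{align*}
\end{proof}

\subsection{The ratio $1:\sqrt2$}
For $q=3$ we have $(d-3)\Delta+4=(d-5)^2$, so Theorem \ref{thm:lor} says nothing.
In this case we follow the root lattice argument of \cite[Sections 2, 3]{bu},
keeping track of the losses.

\begin{proposition}\label{prop:three}
Let $n\ge43$. A two-distance set $\cC\subset S^{n-1}$ with distance ratio
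$1:\sqrt2$ and $|\cC|>\binom n2+5$ is isometric to a subset of $\cJ_n$.
\end{proposition}
\begin{proof}
Scale $\cC$ so that the squared distances are $2$ and $4$, and call the pairs at
squared distance $2$ edges. By \cite[Theorem 1.1]{bu}, a set in $\reals^m$,
$m\ge9$, with these distances has at most $\binom{m+1}2$ points. So an affine
hyperplane contains at most $\binom n2$ points of $\cC$. By \cite{dgs}, a sphere in
an affine space of dimension $m\ge1$ contains at most $\phi(m)=m(m+3)/2$ points
with at most two distances. Note that $\phi(n-2)=\binom n2-1$.

Suppose that $\cC$ splits into two nonempty parts with no edges between them.
Their affine hulls have orthogonal directions, so their dimensions $m_1\ge m_2$
satisfy $m_1+m_2\le n$. If $m_1=n$, a point of the second part would be the center
of the sphere. If $m_1=n-1$, then $|\cC|\le\binom n2+2$. Otherwise, by convexity,
$|\cC|\le\phi(n-2)+\phi(2)=\binom n2+4$. Thus the graph of edges is connected. The
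differences of points of $\cC$ therefore generate an integral lattice $\Lambda$ of
rank $n$ that is spanned by vectors of norm $2$. By Witt's theorem
\cite[Ch.~4]{cs}, $\Lambda$ is $A_n$, $D_n$, or an orthogonal sum of two nonzero
root lattices.

In the last case, write the points as $(y_1,y_2)$ according to the summands, of
ranks $n_1$ and $n_2$. An edge changes only one component, so $|y_1|$ and $|y_2|$
are constant on $\cC$, and both are nonzero. Let $l_i\ge1$ be the number of values
of $y_i$ that occur more than once. Such a value is at squared distance $2$ from
every other value of $y_i$, because the two values occur in points that differ in
both components. So the repeated values are affinely independent, and their linear
span has dimension $m_i\ge\max(1,l_i-1)$. The other values have prescribed inner
products with them, so there are at most $\phi(n_i-m_i)+1$ of those. With
$m=m_1+m_2\in[2,n]$, convexity gives
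\[
 |\cC|\le l_1l_2+\phi(n-m)+2\le\tfrac14(m+2)^2+\phi(n-m)+2\le\tbinom n2+5 .
\]

So $\Lambda$ is $D_n\subset\mathbb Z^n$ or $A_n\subset\mathbb Z^{n+1}$. If two points
differ by $2e_i$, all the others lie on the hyperplane that bisects them, and
$|\cC|\le\binom n2+2$. Hence a translate of $\cC$ consists of binary vectors.

If $\Lambda=D_n$, their weights have the same parity. Deleting a coordinate gives
a set of diameter at most $4$ in $\{0,1\}^{n-1}$ of the same size. By Kleitman's
theorem \cite{kle} it is no larger than a Hamming ball of radius $2$, so
$|\cC|\le\binom n2+1$.

If $\Lambda=A_n$, the vectors have a common weight $w$, and we may take
$2\le w\le(n+1)/2$. Any two supports share at least $w-2$ elements. For $w\ge3$
the complete intersection theorem \cite{ak} (see \cite[Lemma 1.5]{bu}) gives
\[
 |\cC|\le\max\Big\{\tbinom{n+3-w}2,\;1+w(n+1-w),\;\tbinom{w+2}2\Big\}\le\tbinom n2 .
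\]
Thus $w=2$. As $\cC$ lies in no hyperplane, its translate has the same
circumsphere as the set of all vectors of weight $2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $N=|\cC|$ satisfy \eqref{eq:size}; then $N>\binom n2+5$. Since $N>2n+3$, the
theorem of Larman, Rogers, and Seidel \cite{lrs} gives $(1-a)/(1-b)=(k-1)/k$ for
an integer $k\ge2$. Equivalently, $q=2k-1$. If $q=3$, Proposition
\ref{prop:three} applies, so let $q\ge5$. The matrix
\[
 G=\frac2{a-b}\Big(x\cdot y-\frac{a+b}2\Big)_{x,y\in\cC}
\]
has $q$ on the diagonal and $\pm1$ elsewhere. Its rank $d$ is at most $n+1$, and
it has at most one negative eigenvalue.

Let $\Delta=n+3-q^2$. The inequality $(\tr G)^2\le(n+1)\tr G^2$ reads
$N(2-\Delta)\le(n+1)(n+2-\Delta)$. For $\Delta\le-1$ it gives
$N\le(n+1)(n+3)/3<\binom n2$, so $\Delta\ge0$. If $\Delta=0$ or $1$, then
$(n-2)\Delta+4$ equals $4$ or $q^2$, and $(n,q)$ is admissible. Let $\Delta\ge2$.
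Then
\begin{equation}\label{eq:big}
 (q^2-1)(q^2-2)/2\le\tbinom n2<N .
\end{equation}

If $G\succeq0$, it defines $N$ equiangular lines with cosine $1/q$ in
$\reals^{m}$, $m=n+1$. The number of such lines is at most $(q^2-1)(q^2-2)/2$ if
$m\le3q^2-16$ \cite{yu}, and it is always at most $m(\frac23q^2+\frac47)+2$
\cite[Theorem 3]{gy}. The first bound contradicts \eqref{eq:big}. If
$m\ge3q^2-15$, the second gives $N\le\frac29m^2+4m+2<\binom n2$, again a
contradiction.

So $G$ is the Gram matrix of a spanning set in a space of signature $(d-1,1)$.
By \eqref{eq:dim}, $d=n+1$. Condition \eqref{eq:ass} holds by \eqref{eq:big}, and
Theorem \ref{thm:lor} shows that $(n,q)$ is admissible. This proves the first
claim and the upper bound in \eqref{eq:gap}.

It remains to estimate the size of $\cE$. If $t^2$ is the square in
\eqref{eq:adm}, the two conditions can be written as
\begin{equation}\label{eq:div}
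\begin{aligned}
 (2n+1-q^2)^2-4t^2&=(q^2-1)(q^2-9),\\
 (2n+5-q^2)^2-4t^2&=(q^2-1)^2 .
\end{aligned}
\end{equation}
For $q\ge5$ the right-hand sides are positive. Factoring the left-hand sides shows
that $n$ is determined by a divisor of one of them. So each $q$ contributes
$O(q^\epsilon)$ elements to $\cE$, and only $q\le\sqrt{x+3}$ contribute to
$\cE\cap[1,x]$. \qed

\subsection{Results in small dimensions}
The table lists the solutions of \eqref{eq:div} with $43\le n\le100$. In every
other dimension in this range, the bounds \eqref{eq:gap} hold. The dimensions
$46,47,78,79$ correspond to $\Delta=0,1$, i.e., to the parameters of tight spherical
$4$- and $5$-designs. We do not know whether any of the other entries is a true
exception to \eqref{eq:gap}.

\begin{center}
{\small Exceptional dimensions $43\le n\le100$. A star means that only\\
the second number in \eqref{eq:adm} is a square.}

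\smallskip
\begin{tabular}{|c|l|}
\hline
$q$&$n$\\
\hline
5&$47^\ast$\\
7&$46,\ 47,\ 48^\ast,\ 50,\ 52^\ast,\ 53,\ 58,\ 62^\ast,\ 67,\ 73^\ast,\ 86,\ 96^\ast$\\
9&$78,\ 79,\ 82,\ 86,\ 88^\ast,\ 89,\ 93,\ 96^\ast$\\
\hline
\end{tabular}
\end{center}

\end{document}
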